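\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathrm P}
\newcommand{\EE}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfa}{\mathbf a}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\norm}[1]{\lVert #1\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
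\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\title[Noise-free filtering and separation: a short proof]{A short proof of the filtering and separation theorems for pure jump processes with bounded rates and noise-free observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A controlled pure jump process $X$ on a Polish space is observed only through $Y_t=h(X_t)$, where $h$ is a Borel map. The action space is compact. The rate measure and the running cost are bounded and continuous in the action, the former in total variation. We give a short proof of Calvia's main results on this model: the filtering equation, the piecewise deterministic structure of the filter, the fixed point characterization of the separated discounted problem, and the formula relating the two value functions. The filter is obtained from one linear equation and Bayes' rule, and the control results from one concavity inequality that survives conditioning. We amend the original formulation in two places, the $\sigma$-algebra on the space of measures and the post-jump law under a relaxed action, and show that both need amending.
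\end{abstract}

\maketitle

\noindent\textbf{Keywords:} noise-free observation, nonlinear filtering, separation principle, piecewise deterministic processes, relaxed controls.

\noindent\textbf{AMS 2020:} 93E11, 93E20, 60G35, 60J76.

\section{Introduction}

Consider a pure jump process $X$ on a Polish space $I$, with initial law $\mu$, of which one sees only $Y_t=h(X_t)$. Here $h$ is a Borel map into a second Polish space $O$. A controller acts on the jump rates of $X$ through a process $\bfu$, which is predictable for the filtration $(\cY_t)$ of $Y$ and takes values in the probability measures on a compact metric space $U$. For a discount rate $\beta>0$, the cost and the value function are
\begin{equation}\label{eq:J}
J(\mu,\bfu)=\EE^\bfu_\mu\int_0^\infty e^{-\beta t}\int_U f(X_t,u)\,u_t(\dd u)\,\dd t,
\qquad V(\mu)=\inf_\bfu J(\mu,\bfu).
\end{equation}
Throughout, the rates and $f$ are bounded and continuous in the action (Assumptions \ref{as:rates} and \ref{as:cost}).

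Calvia \cite{Cal} treats this problem in two stages. He first finds an explicit equation for the conditional law $\pi_t$ of $X_t$ given $\cY_t$, and identifies $\pi$ as a piecewise deterministic process (PDP). He then introduces a fully observed \emph{separated problem}, whose state is a probability measure. His concluding theorems say that this problem has an optimal stationary policy, that its value function $v$ is lower semicontinuous and is the unique fixed point of a contraction, and that
\begin{equation}\label{eq:main}
V(\mu)=\int_O v(H_y[\mu])\,\mu\circ h^{-1}(\dd y),
\end{equation}
where $H_y[\mu]$ is $\mu$ conditioned on $\{h=y\}$.

We derive both stages from two observations. The first is that the law of $X$, killed at the next jump of $Y$, solves a \emph{linear} equation. Normalizing its solution gives the flow of the filter, its mass gives the law of the sojourn time, and conditioning the escaping mass on $h$ gives the jump of the filter. The second concerns the inequalities
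\[
-M\norm b\le W(b)\le W(a+b)-W(a)\le M\norm b
\]
for a homogeneous function $W$ of positive measures. They are preserved by conditioning on $h$ and hence, by linearity, by the Bellman operator. They give a Lipschitz bound, which is all the continuity we need, and concavity, which compares the original problem with the separated one.

This replaces the main tools of \cite{Cal}: the innovations method, an invariance theorem for differential equations in Banach spaces, the continuity analysis of $H$ and the resulting Feller property, the matching of controls with policies, and the theory of lower semicontinuous decision models. We use no result of \cite{Cal}, and we do not reprove the auxiliary results that we bypass. What we quote are textbook facts, stated where they are used: the construction and the filtration of a point process, disintegration of kernels, compactness of relaxed controls and density of ordinary ones, and measurable selection of a minimizer. We also obtain that $v$ is Lipschitz, and we need no continuity of $f$ in the state.

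Two points in the formulation of \cite{Cal} have to be amended; neither adds a hypothesis on the data. One is the $\sigma$-algebra on the space of measures (Remark \ref{rem:sigma}). The other is the post-jump law under a relaxed action $p$. In \cite{Cal} it is the plain average $\int R(\nu,u;\cdot)\,p(\dd u)$ of the laws for ordinary actions, both for the filter and for the separated problem. Taken literally, this makes \eqref{eq:main} false (Example \ref{ex:weight}). In the separated problem we weight the average by the jump rate, as is usual for relaxed controls. The filter obeys a third law, given in Theorem \ref{th:pdp}. All three coincide for ordinary actions, and in particular when there is no control.

Both observations have a history. Filtering of partially observed finite chains goes back at least to Rudemo \cite{Rud}. Confortola and Fuhrman \cite{CF} treat the present model for finite $I$ by time discretization, and the linear equation appears as a tool in the proof of their Lemma 2.4. The corresponding control problem is studied in \cite{CalMC}. Computing a filter with jump observations by normalizing the solution of a linear system is a known device \cite{KKM,Fan}, and so is Bayesian updating at the jump times \cite{BL}. The later work \cite{BCC} on general state spaces again uses innovations. Concavity of the value under partial observation is due to \AA str\"om \cite{Ast}, and Bayraktar and Ludkovski \cite{BayL} propagate convexity through a first-jump operator for a finite hidden chain. The reduction of PDP control to discrete time is standard \cite{Dav}. B\"auerle and Lange \cite[Remark 5.7]{BL} point out that a filter whose jump depends on the current action is incompatible with the topology of relaxed controls; concavity is what gets us past this obstacle. Our contribution is to combine these ideas into a complete argument for Polish $I$ and $O$ and Borel $h$.

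Section \ref{sec:filter} proves the filtering equation, directly in the controlled case. Section \ref{sec:pdp} reads off the PDP structure. Section \ref{sec:control} leads to the main result, Theorem \ref{th:main}. The Appendix contains two examples, which the proofs do not use.

\subsection{Notation}
We write $\cM(I)$, $\cM_+(I)$ and $\cP(I)$ for the finite signed, finite positive and probability measures on $I$. We put $\norm\nu=|\nu|(I)$ and $\nu(\psi)=\int\psi\,\dd\nu$. On these spaces continuity refers to the norm, and measurability to the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(A)$, $A$ Borel. The space $\cP(U)$ carries the weak topology, and $u\in U$ is identified with $\delta_u$. Differential equations are meant in integrated form.

We shall use the following elementary fact.
\begin{itemize}
\item[(W)] If finite positive measures on a compact metric space converge weakly, then the integrals of any continuous Banach-valued function converge in norm.
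\end{itemize}
Indeed, by a partition of unity, such a function is a uniform limit of finite sums $\sum_i g_ie_i$, with $g_i$ real and continuous and $e_i$ constant vectors.

\section{The filtering problem}\label{sec:filter}

\subsection{Formulation}
The following assumption is in force throughout the paper.

\begin{assumption}\label{as:rates}
$I$ and $O$ are Polish, $h\colon I\to O$ is Borel, and $U$ is compact metric. The rate measure $\lambda(x,u,\dd z)$ is a kernel from $I\times U$ to $I$ with $\lambda(x,u,\{x\})=0$ and $\lambda(x,u,I)\le C<\infty$. For each $x$, the map $u\mapsto\lambda(x,u,\cdot)\in\cM(I)$ is continuous.
\end{assumption}

For $p\in\cP(U)$ put $\lambda(x,p,\cdot)=\int\lambda(x,u,\cdot)\,p(\dd u)$. The uncontrolled model is the case where $U$ is a single point.

Let $X$ be the coordinate process on the standard Borel space of right-continuous, piecewise constant $I$-valued paths with finitely many jumps in bounded intervals. Let $N(\dd t\,\dd z)$ be its jump measure. Let $\tau_0=0$ and let $\tau_1,\tau_2,\dots$ be the jump times of $Y=h(X)$, equal to $\infty$ once there are no more jumps. Give $Y_\infty$ a dummy value and set
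\[
\Theta_n=(Y_0,\tau_1,Y_{\tau_1},\dots,\tau_n,Y_{\tau_n}),\qquad \cH_n=\sigma(\Theta_n).
\]
The natural filtration $(\cY_t)$ of $Y$ has the following structure \cite[Appendix A2]{Bre}. We have $\cY_{\tau_n}=\cH_n$ and $\cY_{\tau_{n+1}-}=\cH_n\vee\sigma(\tau_{n+1})$. The $\sigma$-algebras $\cY_t$ and $\cH_n$ have the same trace on $\{\tau_n\le t<\tau_{n+1}\}$. The predictable $\cP(U)$-valued processes, which are the \emph{admissible controls}, are for $t>0$ exactly those of the form
\begin{equation}\label{eq:control}
u_t=m_n(t-\tau_n),\qquad \tau_n<t\le\tau_{n+1},
\end{equation}
where $m_n(s)$ is a Borel function of $(s,\Theta_n)$.

For $\mu\in\cP(I)$ and admissible $\bfu$, let $\PP=\PP^\bfu_\mu$ be the unique law under which $X_0\sim\mu$ and
\begin{equation}\label{eq:comp}
\EE\int Z(t,z)\,N(\dd t\,\dd z)=\EE\int_0^\infty\!\!\int_I Z(t,z)\,\lambda(X_{t-},u_t,\dd z)\,\dd t
\end{equation}
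for all $Z\ge0$ predictable in the filtration of $X$ \cite[Theorem 3.6]{Jac}; bounded rates exclude explosion. Completing the filtrations changes none of the conditional laws below.

The filter will take values in
\[
\Delta_e=\bigcup_{y\in O}\Delta_y,\qquad \Delta_y=\{\nu\in\cP(I):\nu(h^{-1}(y))=1\}.
\]
This set is measurable, because $\nu\in\Delta_e$ if and only if $(\nu\otimes\nu)\{(x,z):h(x)=h(z)\}=1$.

\begin{rem}\label{rem:sigma}
In \cite{Cal}, $\Delta_e$ carries the Borel $\sigma$-algebra of the norm. Distinct sets $\Delta_y$ are at distance $2$, so every union of them is open in $\Delta_e$. If $Y_0$ is uniform on $[0,1]$, then $\pi_0\in\Delta_{Y_0}$ is therefore not a random variable for that $\sigma$-algebra. This is why we use the one generated by evaluations. The two agree when $I$ is countable.
\end{rem}

\subsection{The filtering equation}
We separate the jumps of $X$ that change $Y$ from those that do not. For $p\in\cP(U)$ and $\nu\in\cM(I)$ define
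\begin{align*}
\Lambda_p\nu(A)&=\int_I\int_A\ind_{h(z)\ne h(x)}\,\lambda(x,p,\dd z)\,\nu(\dd x),\\
B_p\nu(A)&=\int_I\int_A\ind_{h(z)=h(x)}\,\lambda(x,p,\dd z)\,\nu(\dd x)-\int_A\lambda(x,p,I)\,\nu(\dd x),
\end{align*}
and
\[
r(\nu,p)=\Lambda_p\nu(I)=-B_p\nu(I),\qquad F(\nu,p)=B_p\nu+r(\nu,p)\,\nu .
\]
The operators $\Lambda_p$ and $B_p+C$ are positive, and $\norm{\Lambda_p}\le C$, $\norm{B_p}\le2C$. Both $\Lambda_p\nu$ and $B_p\nu$ are continuous on $U\times\cM(I)$ by dominated convergence, hence on $\cP(U)\times\cM(I)$ by (W).

\begin{lemma}\label{lem:flow}
Let $m\colon[0,\infty)\to\cP(U)$ be Borel and $\nu\in\cM_+(I)$. The equation
\begin{equation}\label{eq:linear}
\zeta_t(A)=\nu(A)+\int_0^tB_{m(s)}\zeta_s(A)\,\dd s,\qquad t\ge0,\ A\subset I\text{ Borel},
\end{equation}
has exactly one measurable, locally bounded solution $\zeta_t=S^m_t\nu$ in $\cM(I)$. It is continuous in $t$ and linear in $\nu$, and $S_t^m\nu\ge e^{-Ct}\nu$.

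If $\nu\in\Delta_y$, put $\chi^m_\nu(t)=\norm{S_t^m\nu}$ and $\phi^m_\nu(t)=S^m_t\nu/\chi^m_\nu(t)$. Then $\phi^m_\nu$ stays in $\Delta_y$, it is the unique solution of $\dot z_t=F(z_t,m(t))$ with $z_0=\nu$, and
\begin{equation}\label{eq:chi}
\chi^m_\nu(t)=\exp\Big\{-\int_0^tr(\phi^m_\nu(s),m(s))\,\dd s\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi^0_t=\nu$ and $\xi^{k+1}_t=\int_0^t(B_{m(s)}+C)\xi^k_s\,\dd s$, a Bochner integral. These measures are positive and linear in $\nu$, have mass at most $\norm\nu(Ct)^k/k!$, and are carried by $h^{-1}(y)$ if $\nu$ is. So $\zeta_t=e^{-Ct}\sum_k\xi^k_t$ solves $\dot\zeta=B_m\zeta$ and has the stated properties. If two solutions of \eqref{eq:linear} differ by at most $K$ in norm on $[0,T]$, then by iteration they differ by at most $K(2Ct)^k/k!$ for every $k$. Hence they coincide.

Taking total masses gives $\dot\chi=-r(\phi,m)\chi$. This is \eqref{eq:chi}, and the quotient rule then gives $\dot\phi=F(\phi,m)$. Conversely, let $z$ solve the nonlinear equation and put $c_t=\exp\{-\int_0^tr(z_s,m(s))\,\dd s\}$. Then $cz$ solves \eqref{eq:linear}, so $cz=\zeta$. Thus $\dot c=-r(\zeta,m)=\dot\chi$, whence $c=\chi$ and $z=\phi$.
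\end{proof}

The series also shows that $S^m_t\nu$ is jointly measurable in $t$ and in any parameter on which $\nu$ and $m(s)$ depend measurably, jointly with $s$.

Next we define conditioning on $h$. If $E_0,E_1,E_2$ are standard Borel spaces, every probability kernel $q$ from $E_0$ to $E_1\times E_2$ factors as $q(e;\dd y\times E_2)\,k(e,y;\dd z)$, with $k$ a probability kernel from $E_0\times E_1$ to $E_2$ \cite[Proposition 7.27]{BS}. Take $E_0=\cP(I)$ and let $q(\mu;\cdot)$ be the image of $\mu$ under $z\mapsto(h(z),z)$. We get a measurable map $(y,\mu)\mapsto H_y[\mu]\in\cP(I)$ such that, for Borel $\psi\ge0$,
\begin{equation}\label{eq:H}
\int_I\psi(h(z),z)\,\mu(\dd z)=\int_O\int_I\psi(y,z)\,H_y[\mu](\dd z)\,\mu\circ h^{-1}(\dd y).
\end{equation}
This identity determines $H_y[\mu]$ for $\mu\circ h^{-1}$-almost every $y$. With $\psi=\ind_{h(z)=y}$ it gives $H_y[\mu]\in\Delta_y$ for almost every $y$. On the measurable set of pairs $(y,\mu)$ where this fails, we redefine $H_y[\mu]$ as a fixed Dirac mass, which we also use for $H_y[0]$. Finally we put $H_y[c\mu]=H_y[\mu]$ for $c>0$. Now $H$ takes values in $\Delta_e$, \eqref{eq:H} holds for all $\mu\in\cM_+(I)$, and $H_y[\nu]=\nu$ for $\nu\in\Delta_y$.

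The \emph{filtering equation} is
\begin{equation}\label{eq:filter}
\left\{
\begin{aligned}
\pi_0&=H_{Y_0}[\mu],\\
\dot\pi_t&=F(\pi_t,u_t)=\int_UF(\pi_t,u)\,u_t(\dd u), &&\tau_n\le t<\tau_{n+1},\\
\pi_{\tau_{n+1}}&=H_{Y_{\tau_{n+1}}}\big[\Lambda_{u_{\tau_{n+1}}}\pi_{\tau_{n+1}-}\big], &&\tau_{n+1}<\infty .
\end{aligned}\right.
\end{equation}
Here $u_{\tau_{n+1}}=m_n(\tau_{n+1}-\tau_n)$ is the action in force when the jump occurs. By Lemma \ref{lem:flow}, the equation has a unique solution along each path. This solution is adapted and $\Delta_e$-valued, $\pi_{\tau_n}$ is a measurable function of $\Theta_n$, and
\begin{equation}\label{eq:between}
\pi_t=\phi^{m_n}_{\pi_{\tau_n}}(t-\tau_n),\qquad\tau_n\le t<\tau_{n+1}.
\end{equation}

\begin{proposition}\label{prop:exit}
Let $\PP_n$ be a regular version of $\PP(\,\cdot\mid\cH_n)$. On $\{\tau_n<\infty\}$ put $\sigma=\tau_{n+1}-\tau_n$ and $\zeta_t=S^{m_n}_t\pi_{\tau_n}$. Almost surely on this event,
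\begin{align}
\PP_n(\sigma>t,\ X_{\tau_n+t}\in\dd z)&=\zeta_t(\dd z) &&\text{for all }t\ge0,\label{eq:stay}\\
\PP_n(\sigma\in\dd t,\ X_{\tau_{n+1}}\in\dd z)&=\Lambda_{m_n(t)}\zeta_t(\dd z)\,\dd t &&\text{on }(0,\infty)\times I.\label{eq:exit}
\end{align}
\end{proposition}

\begin{proof}
Suppose that $X_{\tau_n}$ has law $\pi_{\tau_n}$ under $\PP_n$, almost surely on $\{\tau_n<\infty\}$. For $n=0$ this is \eqref{eq:H}. We deduce \eqref{eq:stay}, \eqref{eq:exit} and the same hypothesis for $n+1$.

Summing over the jumps of $X$ gives
\[
\ind_{\sigma>t}\ind_A(X_{\tau_n+t})=\ind_A(X_{\tau_n})+\int_{(\tau_n,\,\tau_n+(t\wedge\sigma)]\times I}\big[\ind_{h(z)=h(X_{s-})}\ind_A(z)-\ind_A(X_{s-})\big]\,N(\dd s\,\dd z).
\]
The integrand is bounded, predictable and carried by a time interval of length at most $t$. It stays predictable when multiplied by $\ind_G$, $G\in\cH_n$, so \eqref{eq:comp} applies conditionally on $\cH_n$. Writing $q_t$ for the left side of \eqref{eq:stay}, we obtain
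\[
q_t(A)=\pi_{\tau_n}(A)+\int_0^tB_{m_n(s)}q_s(A)\,\dd s\qquad\text{a.s.}
\]
Both sides are right-continuous in $t$ and are finite signed measures in $A$. Using rational $t$ and a countable generating algebra, we see that one null set serves for all $t$ and $A$. By Lemma \ref{lem:flow}, $q=\zeta$, which is \eqref{eq:stay}.

For Borel $\psi\ge0$ we have
\[
\ind_{\sigma<\infty}\,\psi(\sigma,X_{\tau_{n+1}})=\int_{(\tau_n,\tau_{n+1}]\times I}\psi(s-\tau_n,z)\,\ind_{h(z)\ne h(X_{s-})}\,N(\dd s\,\dd z).
\]
By \eqref{eq:comp} and \eqref{eq:stay}, its conditional expectation is $\int_0^\infty\!\int_I\psi(t,z)\,\Lambda_{m_n(t)}\zeta_t(\dd z)\,\dd t$. This is \eqref{eq:exit}.

Put $\eta_t=\Lambda_{m_n(t)}\zeta_t$. By \eqref{eq:exit} and \eqref{eq:H}, the $\PP_n$-law of $(\sigma,Y_{\tau_{n+1}},X_{\tau_{n+1}})$ on $\{\sigma<\infty\}$ is
\[
\dd t\;\eta_t\circ h^{-1}(\dd y)\;H_y[\eta_t](\dd z).
\]
So the law of $X_{\tau_{n+1}}$ given $(\Theta_n,\sigma,Y_{\tau_{n+1}})$, that is, given $\cH_{n+1}$, is $H_{Y_{\tau_{n+1}}}[\eta_\sigma]$. This equals $\pi_{\tau_{n+1}}$, because $\zeta_\sigma$ is a positive multiple of $\pi_{\tau_{n+1}-}$.
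\end{proof}

\begin{theorem}[Filtering equation]\label{th:filter}
Under Assumption \ref{as:rates}, for every $\mu\in\cP(I)$ and every admissible $\bfu$, the solution of \eqref{eq:filter} satisfies
\[
\pi_t(A)=\PP^\bfu_\mu(X_t\in A\mid\cY_t)\quad\text{a.s.},\qquad t\ge0,\ A\subset I\text{ Borel}.
\]
\end{theorem}

\begin{proof}
On $\{\tau_n\le t\}$, evaluate \eqref{eq:stay} at the $\cH_n$-measurable time $t-\tau_n$:
\[
\PP_n(X_t\in A,\ t<\tau_{n+1})=\phi^{m_n}_{\pi_{\tau_n}}(t-\tau_n)(A)\;\PP_n(t<\tau_{n+1}).
\]
By \eqref{eq:between}, $\ind_A(X_t)$ and $\pi_t(A)$ therefore have the same integral over $G\cap\{\tau_n\le t<\tau_{n+1}\}$ for every $G\in\cH_n$. Each set of $\cY_t$ is a disjoint union over $n$ of sets of this form.
\end{proof}

\section{The filtering process as a PDP}\label{sec:pdp}

The vector field $F$ and the jump rate $r$ are already defined. The third characteristic is the kernel
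\[
R(\nu,p;D)=\frac1{r(\nu,p)}\int_I\ind_D\big(H_{h(z)}[\Lambda_p\nu]\big)\,\Lambda_p\nu(\dd z),\qquad\nu\in\Delta_e,\ p\in\cP(U).
\]
When $r(\nu,p)=0$ its value plays no role, and we take $\delta_\nu$. On $\Delta_e\times U$, $(F,r,R)$ is the triple of \cite{Cal}. Unlike $F$ and $r$, the kernel $R$ need not be affine in $p$.

\begin{theorem}\label{th:pdp}
Under Assumption \ref{as:rates}, for every $\mu$ and every admissible $\bfu$, the filter is a PDP with characteristics $(F,r,R)$. That is, it follows the flow \eqref{eq:between}, and
\begin{align}
\PP(\tau_{n+1}-\tau_n>t\mid\cY_{\tau_n})&=\exp\Big\{-\int_0^tr\big(\phi^{m_n}_{\pi_{\tau_n}}(s),m_n(s)\big)\,\dd s\Big\},\label{eq:sojourn}\\
\PP(\pi_{\tau_{n+1}}\in D\mid\cY_{\tau_{n+1}-})&=R(\pi_{\tau_{n+1}-},u_{\tau_{n+1}};D),\label{eq:postjump}
\end{align}
almost surely on $\{\tau_n<\infty\}$ and $\{\tau_{n+1}<\infty\}$ respectively. Almost surely $\pi_t\in\Delta_{Y_t}$ for all $t$, and $\pi_0=\mu$ if $\mu\in\Delta_e$.

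In the uncontrolled case, $\pi$ is a $(\cY_t)$-Markov process with transition function $Q_s(\nu,D)=\PP_\nu(\pi_s\in D)$.
\end{theorem}

\begin{proof}
Taking total masses in \eqref{eq:stay} and using \eqref{eq:chi} gives \eqref{eq:sojourn}. By \eqref{eq:exit}, given $\cH_n$ and a finite $\tau_{n+1}$, the law of $X_{\tau_{n+1}}$ is the normalization of $\Lambda_{u_{\tau_{n+1}}}\pi_{\tau_{n+1}-}$. With the last line of \eqref{eq:filter}, this gives \eqref{eq:postjump}. Since $\pi_{\tau_n}$ is the law of $X_{\tau_n}$ given $\cH_n$, it belongs to $\Delta_{Y_{\tau_n}}$, and the flow preserves this set. The claim on $\pi_0$ is the identity $H_y[\nu]=\nu$ on $\Delta_y$.

Without control, let $\Psi_s(\nu,\cdot)$ be the value at time $s$ of the solution of \eqref{eq:filter} with initial value $\nu$, as a function of the observed path. Uniqueness gives $\pi_{t+s}=\Psi_s(\pi_t,Y_{t+\cdot})$. By the Markov property of $X$ and Theorem \ref{th:filter}, the law of $X_{t+\cdot}$ given $\cY_t$ is $\int\PP_{\delta_x}\,\pi_t(\dd x)=\PP_{\pi_t}$. Hence $\PP_\mu(\pi_{t+s}\in D\mid\cY_t)=Q_s(\pi_t,D)$. Taking expectations with $\mu\in\Delta_e$ gives the Chapman--Kolmogorov equation.
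\end{proof}

\section{Optimal control with noise-free observation}\label{sec:control}

\subsection{Formulation of the control problems}
The original problem is \eqref{eq:J}, with the infimum over all admissible controls.

\begin{assumption}\label{as:cost}
$\beta>0$, and $f\colon I\times U\to\R$ is bounded, Borel, and continuous in $u$.
\end{assumption}

We put
\[
f_p=\int_Uf(\cdot,u)\,p(\dd u),\qquad M=\frac{\sup|f|}\beta,\qquad\kappa=\frac C{C+\beta}<1 .
\]

The actions of the separated problem form the set $\cR$ of Borel maps $m\colon[0,\infty)\to\cP(U)$, modulo equality almost everywhere. In the Young topology, $m^k\to m$ means that $m^k(t;\dd u)\,\dd t\to m(t;\dd u)\,\dd t$ weakly on $[0,T]\times U$ for every $T$. The space $\cR$ is compact and metrizable, and the subset $\cR_0$ of \emph{ordinary}, that is $U$-valued, controls is dense (\cite[\S43]{Dav}, \cite[Section IV.2]{War}). We fix a sequence $(\alpha_k)$ in $\cR_0$ that is dense in $\cR$. To make $m(t)$ jointly measurable on $\cR\times[0,\infty)$, one represents $m$ by $\lim_j j\int_t^{t+1/j}m(s)\,\dd s$ where this weak limit exists, and by a fixed point of $U$ elsewhere.

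A \emph{policy} $\bfa$ is a sequence of measurable maps $a_n\colon\Delta_e\times((0,\infty)\times\Delta_e)^n\to\cR$. Together with $\nu\in\Delta_e$, it determines the law $\bar\PP^\bfa_\nu$ of a sequence $(\bar\tau_n,\nu_n)$ starting at $(0,\nu)$, as follows. Given the past up to step $n$, with $\bar\tau_n<\infty$, put $\bar m_n=a_n(\nu_0,\bar\tau_1,\nu_1,\dots,\bar\tau_n,\nu_n)$. Then $(\bar\tau_{n+1}-\bar\tau_n,\nu_{n+1})$ has on $(0,\infty)\times\Delta_e$ the law
\begin{equation}\label{eq:kernel}
\chi(t)\int_Ur(\phi(t),u)\,R(\phi(t),u;\dd\nu')\,\bar m_n(t;\dd u)\,\dd t,\qquad\chi=\chi^{\bar m_n}_{\nu_n},\quad\phi=\phi^{\bar m_n}_{\nu_n}.
\end{equation}
The remaining mass goes to $\bar\tau_{n+1}=\infty$, after which all times are infinite and all discounted terms vanish. The \emph{separated problem} is
\begin{gather*}
v(\nu)=\inf_\bfa\bar J(\nu,\bfa),\qquad
\bar J(\nu,\bfa)=\bar\EE^\bfa_\nu\sum_{n\ge0}e^{-\beta\bar\tau_n}g(\nu_n,\bar m_n),\\
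g(\nu,m)=\int_0^\infty e^{-\beta t}\,(S^m_t\nu)(f_{m(t)})\,\dd t .
\end{gather*}
A policy is \emph{stationary} if $\bar m_n=a(\nu_n)$ for a single measurable map $a\colon\Delta_e\to\cR$.

\subsection{The separated optimal control problem}
For bounded measurable $w\colon\Delta_e\to\R$ define
\[
\widehat w(a)=\int_Ow(H_y[a])\,a\circ h^{-1}(\dd y),\qquad a\in\cM_+(I).
\]
This function is measurable and positively homogeneous, and it extends $w$. It describes both the identity we want, since \eqref{eq:main} reads $V=\widehat v$, and the jumps, since
\begin{equation}\label{eq:rR}
r(\nu,p)\int_{\Delta_e}w(\nu')\,R(\nu,p;\dd\nu')=\widehat w(\Lambda_p\nu).
\end{equation}
Put $\ell_w(a,p)=a(f_p)+\widehat w(\Lambda_pa)$, and for $a\in\cM_+(I)$ and $m\in\cR$ define
\begin{align*}
T_mw(a)&=\int_0^\infty e^{-\beta t}\int_U\ell_w(S^m_ta,u)\,m(t;\dd u)\,\dd t,\\
\widetilde T_mw(a)&=\int_0^\infty e^{-\beta t}\,\ell_w(S^m_ta,m(t))\,\dd t .
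\end{align*}
These are the one-step operators of the separated and of the original problem. They agree for $m\in\cR_0$. The Bellman operator is
\[
\cG w(\nu)=\inf_{\alpha\in\cR_0}T_\alpha w(\nu),\qquad\nu\in\Delta_e .
\]
By \eqref{eq:rR} and $S^m_t\nu=\chi^m_\nu(t)\phi^m_\nu(t)$, it is the operator of \cite{Cal}.

For $\nu\in\Delta_e$, the function $\chi=\chi^m_\nu$ satisfies $-\dot\chi(t)=\norm{\Lambda_{m(t)}S^m_t\nu}$ and $\chi(t)\ge e^{-Ct}$. Hence
\begin{equation}\label{eq:kappa}
\int_0^\infty e^{-\beta t}\norm{\Lambda_{m(t)}S^m_t\nu}\,\dd t=1-\beta\int_0^\infty e^{-\beta t}\chi(t)\,\dd t\le\kappa .
\end{equation}
Since $|\widehat w_1(a)-\widehat w_2(a)|\le\norm a\sup|w_1-w_2|$, it follows that
\begin{equation}\label{eq:contraction}
\sup|\cG w_1-\cG w_2|\le\kappa\sup|w_1-w_2|
\end{equation}
for all bounded measurable $w_1,w_2$, whether or not $\cG w_1$ and $\cG w_2$ are measurable. We now find a closed class of measurable functions that $\cG$ preserves.

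\begin{definition}
A function $W\colon\cM_+(I)\to\R$ is \emph{tame} if $W(ca)=cW(a)$ for $c\ge0$ and
\begin{equation}\label{eq:tame}
-M\norm b\le W(b)\le W(a+b)-W(a)\le M\norm b,\qquad a,b\in\cM_+(I).
\end{equation}
We denote by $\cK$ the set of bounded measurable $w\colon\Delta_e\to\R$ for which $\widehat w$ is tame.
\end{definition}

A tame function is superadditive and homogeneous, hence concave. It is $M$-Lipschitz, as one sees by comparing $W(a)$ and $W(a')$ with $W(a\wedge a')$. An infimum of tame functions is tame. The set $\cK$ contains $0$ and is closed under uniform convergence.

\begin{lemma}\label{lem:hat}
If $W$ is tame and its restriction $w$ to $\Delta_e$ is measurable, then $w\in\cK$.
\end{lemma}

\begin{proof}
Let $a,b\in\cM_+(I)$ and $\gamma=(a+b)\circ h^{-1}$. Let $\theta\colon O\to[0,1]$ be a density of $a\circ h^{-1}$ with respect to $\gamma$, and put
\[
a_y=\theta(y)H_y[a],\qquad b_y=(1-\theta(y))H_y[b].
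\]
Adding the identities \eqref{eq:H} for $a$ and $b$ shows that $a_y+b_y=H_y[a+b]$ for $\gamma$-almost every $y$. By homogeneity of $W$,
\[
\widehat w(a)=\int W(a_y)\,\dd\gamma,\qquad
\widehat w(b)=\int W(b_y)\,\dd\gamma,\qquad
\widehat w(a+b)=\int W(a_y+b_y)\,\dd\gamma .
\]
Also $\norm b=\int\norm{b_y}\,\dd\gamma$. Now write \eqref{eq:tame} for $a_y,b_y$ and integrate with respect to $\gamma$.
\end{proof}

\begin{proposition}\label{prop:G}
Let $w\in\cK$. For each $\nu\in\Delta_e$, the map $m\mapsto T_mw(\nu)$ is continuous on $\cR$, and
\begin{equation}\label{eq:sandwich}
\inf_kT_{\alpha_k}w(\nu)=\cG w(\nu)\le T_mw(\nu)\le\widetilde T_mw(\nu),\qquad m\in\cR .
\end{equation}
Moreover $\cG w\in\cK$.
\end{proposition}

\begin{proof}
\textbf{Continuity.} Let $m^j\to m$, and put $\zeta_t=S^m_t\nu$ and $\zeta^j_t=S^{m^j}_t\nu$. By \eqref{eq:linear},
\begin{gather*}
\norm{\zeta^j_t-\zeta_t}\le\varepsilon_j(t)+2C\int_0^t\norm{\zeta^j_s-\zeta_s}\,\dd s,\\
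\varepsilon_j(t)=\Big\lVert\int_0^t\!\!\int_UB_u\zeta_s\,(m^j-m)(s;\dd u)\,\dd s\Big\rVert .
\end{gather*}
We have $\varepsilon_j(t)\le4Ct$, and $\varepsilon_j(t)\to0$ by (W). Gronwall's inequality and dominated convergence give $\zeta^j_t\to\zeta_t$ for each $t$.

Since $\widehat w$ is Lipschitz, $\ell_w(a,u)$ is continuous in $u$ and Lipschitz in $a$, uniformly in $u$. So replacing $\zeta^j$ by $\zeta$ in $T_{m^j}w(\nu)$ causes an error that tends to $0$. What remains converges to $T_mw(\nu)$, because $(t,u)\mapsto\ell_w(\zeta_t,u)$ is bounded and continuous.

\textbf{Proof of \eqref{eq:sandwich}.} The equality and the first inequality follow from continuity and the density of $(\alpha_k)$. The map $p\mapsto\ell_w(a,p)$ is concave and continuous on $\cP(U)$. Hence
\[
\int_U\ell_w(a,u)\,p(\dd u)\le\ell_w(a,p)
\]
for finitely supported $p$, and by weak density for all $p$. This gives the second inequality.

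\textbf{Invariance.} For fixed $u$, the function $\ell_w(\cdot,u)$ is homogeneous and satisfies \eqref{eq:tame} with $M\norm b$ replaced by $M(\beta\norm b+\norm{\Lambda_ub})$. Since $S^m_t$ is linear and positive, $T_mw$ is homogeneous and satisfies \eqref{eq:tame} with $M\norm b$ replaced by
\[
M\int_0^\infty e^{-\beta t}\big(\beta\norm{S^m_tb}+\norm{\Lambda_{m(t)}S^m_tb}\big)\,\dd t
=-M\int_0^\infty\frac{\dd}{\dd t}\big(e^{-\beta t}\norm{S^m_tb}\big)\,\dd t=M\norm b .
\]
So each $T_mw$ is tame. Therefore $\inf_kT_{\alpha_k}w$ is tame and measurable. Its restriction to $\Delta_e$ is $\cG w$, and Lemma \ref{lem:hat} applies.
\end{proof}

We come to the main result, which corresponds to Theorems 4.6 and 4.7 of \cite{Cal}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:rates} and \ref{as:cost} hold, and let $v$ be the value function of the separated problem with transition law \eqref{eq:kernel}.
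\begin{enumerate}
\item $v$ is the unique bounded measurable fixed point of $\cG$. It is concave on each $\Delta_y$ and $M$-Lipschitz on $\Delta_e$ in total variation, hence lower semicontinuous.
\item There is a stationary policy $\bfa^\star$ with $\bar J(\nu,\bfa^\star)=v(\nu)$ for all $\nu\in\Delta_e$.
\item For every $\mu\in\cP(I)$,
\[
V(\mu)=\int_Ov(H_y[\mu])\,\mu\circ h^{-1}(\dd y),
\]
and $V(\mu)$ is also the infimum of $J(\mu,\cdot)$ over $U$-valued admissible controls.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:G} and \eqref{eq:contraction}, $\cG$ has a fixed point $w\in\cK$, and it has no other bounded measurable fixed point. As the restriction of a tame function, $w$ has the regularity stated in (1). We show that $v=w$ and $V=\widehat w$.

\textbf{The separated problem.} Fix $\nu$ and $\bfa$. By \eqref{eq:kernel} and \eqref{eq:rR}, the conditional expectation of
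\[
e^{-\beta\bar\tau_n}g(\nu_n,\bar m_n)+e^{-\beta\bar\tau_{n+1}}w(\nu_{n+1})
\]
given the past up to step $n$ is $e^{-\beta\bar\tau_n}T_{\bar m_n}w(\nu_n)$. By \eqref{eq:kappa}, $\bar\EE^\bfa_\nu e^{-\beta\bar\tau_n}\le\kappa^n$. We may therefore sum over $n$ and telescope:
\begin{equation}\label{eq:tel1}
\bar J(\nu,\bfa)=w(\nu)+\sum_{n\ge0}\bar\EE^\bfa_\nu\big[e^{-\beta\bar\tau_n}(T_{\bar m_n}w-w)(\nu_n)\big].
\end{equation}
Each summand is nonnegative, by \eqref{eq:sandwich} and $\cG w=w$.

The function $T_mw(\nu)$ is measurable in $\nu$ and continuous in $m$ on a compact metrizable space. Any such function has a minimizer $m=a^\star(\nu)$ depending measurably on $\nu$ \cite[Theorem 18.19]{AB}. By \eqref{eq:sandwich} the minimum is $w(\nu)$. So for the stationary policy defined by $a^\star$, every summand vanishes. Hence $v=w$, which proves (1) and (2).

\textbf{The original problem.} Fix $\mu$ and an admissible $\bfu$, written as in \eqref{eq:control}. Apply \eqref{eq:stay} to the first term below, and \eqref{eq:exit} and \eqref{eq:filter} to the second:
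\[
\EE\Big[\int_{\tau_n}^{\tau_{n+1}}e^{-\beta t}f_{u_t}(X_t)\,\dd t+e^{-\beta\tau_{n+1}}w(\pi_{\tau_{n+1}})\Bigm|\cH_n\Big]
=e^{-\beta\tau_n}\widetilde T_{m_n}w(\pi_{\tau_n}).
\]
Again $\EE e^{-\beta\tau_n}\le\kappa^n$, and $\EE w(\pi_0)=\widehat w(\mu)$. Telescoping gives
\begin{equation}\label{eq:tel2}
J(\mu,\bfu)=\widehat w(\mu)+\sum_{n\ge0}\EE\big[e^{-\beta\tau_n}(\widetilde T_{m_n}w-w)(\pi_{\tau_n})\big].
\end{equation}
By \eqref{eq:sandwich}, $J(\mu,\bfu)\ge\widehat w(\mu)$.

Given $\varepsilon>0$, let $k(\nu)$ be the least $k$ with $T_{\alpha_k}w(\nu)<w(\nu)+\varepsilon$. It exists by \eqref{eq:sandwich} and is measurable in $\nu$. Define recursively $m_n=\alpha_{k(\pi_{\tau_n})}$. This is possible because \eqref{eq:filter} expresses $\pi_{\tau_n}$ as a measurable function of $\Theta_n$ using only $m_0,\dots,m_{n-1}$. The resulting control is admissible and $U$-valued, so $\widetilde T_{m_n}=T_{m_n}$, and \eqref{eq:tel2} gives
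\[
J(\mu,\bfu)\le\widehat w(\mu)+\frac\varepsilon{1-\kappa}.
\]
Letting $\varepsilon\downarrow0$ proves (3).
\end{proof}

\begin{rem}
One could instead give the separated problem the exact transition law \eqref{eq:sojourn}--\eqref{eq:postjump} of the filter. Then \eqref{eq:tel1} holds with $\widetilde T$ in place of $T$. By \eqref{eq:sandwich} and the policies $\nu\mapsto\alpha_{k(\nu)}$, the value function is still $w$, so (1) and (3) are unchanged. Statement (2) can fail for that variant, as Example \ref{ex:search} shows.
\end{rem}

\appendix

\section{The post-jump law under a relaxed action}

The first example shows that the weight $r(\phi(t),u)$ in \eqref{eq:kernel} must stand inside the average over $u$.

\begin{example}\label{ex:weight}
Let $I=\{0,1,2,3\}$, $h(x)=\min(x,2)$, $U=\{1,2\}$, $\beta=1$ and $f(x,u)=\ind_{x\le1}$. The only nonzero rates are $\lambda(0,1,\{1\})=9$ and $\lambda(0,2,\{2\})=1$. State $3$ only serves to make $h$ non-injective.

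Start from $0$. Under any control, state $2$ is entered at rate at most $1$, so $\PP(X_t\le1)\ge e^{-t}$. Equality holds under the constant action $2$. Thus $V(\delta_0)=1/2$, and by Theorem \ref{th:main} this is also the value at $\delta_0$ of the fixed point of $\cG$.

Now hold the relaxed action $p=\frac14\delta_1+\frac34\delta_2$, whose jump rate is $3$. If the post-jump law were $\int R(\delta_0,u;\cdot)\,p(\dd u)$, the jump would lead to $\delta_1$ with probability $1/4$. The cost would be $\frac14+\frac34\cdot\frac14=\frac7{16}<\frac12$. With that convention, both the fixed point property of $v$ and \eqref{eq:main} would fail.
\end{example}

The second example, a variant of the classical two-box search problem, shows that an optimal policy of the separated problem need not correspond to any admissible control.

\begin{example}\label{ex:search}
Let $I=\{0,1\}\times\{+,-\}$, $h(i,\theta)=i$, $U=\{+,-\}$ and $\beta=1$. Under action $u$, the only possible jump is from $(0,u)$ to $(1,u)$, at rate $1$. Let $f((0,\theta),u)=1$ and $f((1,\theta),u)=\ind_{u\ne\theta}$, and let $\nu$ be uniform on $h^{-1}(0)$.

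Suppose $m$ is used before the jump, and put $d(t)=\int_0^tm(s;\{+\})\,\dd s$. Then
\[
\chi^m_\nu(t)=\tfrac12\big(e^{-d(t)}+e^{-(t-d(t))}\big)\ge e^{-t/2}.
\]
So the cost before the jump is at least $2/3$, with equality only if $m(t)$ is uniform for almost every $t$. Under an ordinary control the jump reveals $\theta$, and no further cost need be paid. Alternating the two actions rapidly gives $V(\nu)=2/3$.

Under the uniform relaxed action, however, the filter after the jump is uniform on $h^{-1}(1)$. The total cost is then $\frac23+\frac13\cdot\frac12=\frac56$. Hence the original problem has no optimal control, even a relaxed one. The same computation applies to the separated problem with the exact transition law of the filter.

In contrast, under \eqref{eq:kernel}, and also under the plain average, the uniform action leads to a Dirac mass and attains $2/3$. So the correspondence between policies and controls in \cite[Theorem 4.4]{Cal} does not hold for all relaxed policies. In the proof of Theorem \ref{th:main}, its place is taken by the inequality $T_mw\le\widetilde T_mw$ and by approximation with ordinary controls.
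\end{example}

\end{document}
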